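\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\tT}{\widetilde T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Exact Uniqueness of Generalized Mode Decompositions\\
with Generic Rough Shapes and High, Drifting Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a signal $\sum_{k=1}^K\alpha_k(t)s_k(N_k\phi_k(t))$ on a bounded
interval determines its modes, if the amplitudes, the phases and the periodic
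shapes are all unknown. Suppose that the amplitudes and phases are smooth, that
the relative chirp rates $\phi_k''/\phi_k'$ are distinct at one instant, and that
the $N_k$ are comparable and exceed a finite threshold. We compare the signal with
all sums of at most $K$ modes that have $L^2$ shapes, positive $C^\beta$
amplitudes, and high, slowly varying $C^\beta$ instantaneous frequencies. If
$h<\beta$, then for almost every choice of the true shapes in $C^h$, in the sense
of prevalence, the decomposition is unique, up to constant multiples of the
amplitudes that sum to zero. Under a priori bounds it is H\"older stable. The
condition $h<\beta$ is sharp. The instantaneous frequencies may cross, and no
parametric form is assumed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Heartbeats, breathing and musical notes repeat a waveform at a rate and with a
strength that change over time. A recording that contains several such
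oscillations is commonly modeled as
\begin{equation}
\label{eq:model}
f(t)=\sum_{k=1}^K f_k(t)=\sum_{k=1}^K\alpha_k(t)\,s_k(p_k(t)),
\qquad p_k=N_k\phi_k,\qquad t\in[0,1].
\end{equation}
Here $\alpha_k>0$ is the instantaneous amplitude, $p_k'>0$ is the instantaneous
frequency, and $s_k$ is a shape function on $\T=\R/\Z$. Sinusoidal shapes give the
model behind the empirical mode decomposition \cite{Huang} and the synchrosqueezed
transform \cite{DLW}. General shapes were introduced by Wu \cite{Wu}. The
generalized mode decomposition problem is to find the $f_k$ from $f$.

Many methods first estimate the amplitudes and phases \cite{Wu,YangSS,LSW} and then
fit the shapes. Xu, Yang and Daubechies \cite{XYD} perform the second stage by
repeatedly unwarping, folding and regressing the data. Their recursive
diffeomorphism-based regression (RDBR) is designed for shapes that are not
band-limited. For known amplitudes and well-differentiated known phases, their
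analysis gives convergence up to the accuracy of the regression. Later algorithms
include \cite{YangMMD,CW1,CW2}.

All these methods presuppose that $f$ determines its modes. For nonparametric
amplitudes and phases, the results that we know establish this only approximately.
Chen, Cheng and Wu \cite{CCW} show that two representations with sinusoidal shapes
and separated frequencies agree up to a bias of the order of the slow-variation
parameter. Liu, Shi and Hou \cite{LSH} prove a related statement, and the
reconstruction in \cite{Wu} has a similar bias and needs separated harmonics. The
bias persists for noiseless data. It can be avoided by giving the amplitude and the
phase a parametric form, as in \cite{GH}.

This paper shows that the high harmonics, which make the problem hard for
time-frequency methods, can remove the bias entirely. Fix smooth amplitudes and
phases whose relative chirp rates $\phi_k''/\phi_k'$ are pairwise distinct at one
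instant. For analytic phases this only says that no two of the $\phi_k'$ are
proportional. Suppose that $|\phi_k''/\phi_k'|\le M$ and $N\le p_k'\le MN$, where
$N$ exceeds a finite threshold. A \emph{competitor} is any sum of at most $K$ modes
$\ta_j u_j(q_j)$ such that $u_j\in L^2(\T)$, $\ta_j>0$ and $q_j'\ge N$ are in
$C^\beta$, and $\log q_j'$ is $M$-Lipschitz. Nothing is assumed about the relative
position of its frequencies. Let $0<h<\beta$. For almost every
$(s_1,\dots,s_K)\in C^h(\T)^K$, with an exceptional set that does not depend on the
amplitudes and phases, we prove the following (Theorem~\ref{thm:main}).
\begin{enumerate}[(i)]
\item A competitor that equals $f$ has exactly $K$ modes, and they are
$f_k+c_k\alpha_k$ for constants with $\sum_kc_k\alpha_k=0$. If the amplitudes are
linearly independent, they are the $f_k$ themselves.
\item A competitor that obeys fixed H\"older bounds and lies within a small distance
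$\eps$ of $f$ has the same modes up to an error $O(\eps^\theta)$, for some
$\theta>0$.
\end{enumerate}
For shapes in $C^\beta$, uniqueness fails at all frequencies
(Section~\ref{sec:examples}). In this setting, therefore, generic uniqueness holds
precisely when the shapes are rougher than the amplitudes and frequencies are
allowed to be.

Two intermediate results may be useful on their own. For generic shapes and high,
drifting frequencies, Theorem~\ref{thm:mod} identifies the duration and the gain of
the cycles of each mode, even in the presence of an unknown $C^\beta$ trend.
Theorem~\ref{thm:linear} treats the problem of \cite{XYD}, in which the amplitudes
and phases are known. Under the conditions above it gives uniqueness for \emph{all}
$L^2$ shapes.

That the fine structure of a random process reveals a smooth deformation of it is
known from the work of Clerc and Mallat \cite{CM} and of Anderes and Chatterjee
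\cite{AC}. There a single process is deformed, and it follows a stochastic model.
Here several modes are summed, and the competitor follows no such model. It is
chosen after $f$ has been seen, and its modes may be large and nearly cancel each
other.

Section~\ref{sec:tools} contains the definitions and three lemmas on warping.
Section~\ref{sec:main} proves the theorems.\footnote{We write $e(x)=e^{2\pi ix}$. A
norm without a subscript is an $L^2$ norm or an operator norm on $L^2$. The H\"older
exponents $h$ and $\beta$ are positive non-integers, $M\ge1$ is an integer, and
$N\ge2$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ may
depend on all fixed data, including $N$ and $B$, but not on the frequency scales $r$
and $R$.} Section~\ref{sec:examples} gives examples that show the role of the
hypotheses, and Section~\ref{sec:conclusion} concludes.

\section{Modulations and warping operators}
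\label{sec:tools}

\begin{definition}
A \emph{modulation} is a pair $(\alpha,p)$ of real functions on $[0,1]$ such that
$\alpha$ and $p'$ are positive and belong to $C^\beta$. It is of \emph{type $(M,N)$}
if $p'\ge N$ and $\log p'$ is $M$-Lipschitz. It is \emph{$B$-bounded} if
$\|\alpha\|_{C^\beta}$, $\|p'\|_{C^\beta}$, $\|1/\alpha\|_\infty$ and
$\|1/p'\|_\infty$ are at most $B$. Its \emph{modes} are the functions
$\alpha\,s(p)$ with real $s\in L^2(\T)$.
\end{definition}

The generalized intrinsic mode type functions of \cite{XYD} with parameters $M$ and
$N_k\ge N$ are modes of modulations of type $(M^2,N/M)$, for every $\beta$.

\begin{definition}
Modulations $(\alpha_k,p_k)_{k\le K}$ of type $(M,N)$ form a
\emph{$\Delta$-drifting family} if $p_k'\le MN$ for all $k$, and if there is a closed
interval $I_0\subset(0,1)$ of length $\Delta>0$ on which
$\log(p_k'/p_{k+1}')(t)-\Delta t$ is nondecreasing for every $k<K$.
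\end{definition}

For smooth phases $p_k=N_k\phi_k$ with distinct relative chirp rates at one instant,
the last condition holds after reordering, with $I_0$ and $\Delta$ independent of
the $N_k$.

A mode never determines its modulation. A periodic factor can be moved from the
shape to the amplitude, the circle can be reparametrized, and $b$ cycles can be read
as one. The next definition allows for exactly these changes.

\begin{definition}
\label{def:rep}
Let $(\alpha,p)$ and $(\ta,q)$ be modulations, and put $\omega=\alpha/\ta$. Let
$g(t)=q^{-1}(q(t)+1)$ be the \emph{period map} of $q$, defined on
$D=\{t:q(t)+1\le q(1)\}$. For an integer $b\ge1$, we call $(\ta,q)$ a
\emph{$b$-fold repetition} of $(\alpha,p)$ with error $\delta$ if
\[
|p\circ g-p-b|+\Big|\frac{\omega\circ g}{\omega}-1\Big|\le\delta
\quad\text{on }D.
\]
\end{definition}

If $\delta=0$, a cycle of $q$ that starts at any time lasts exactly $b$ cycles of
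$p$, and both amplitudes change by the same factor during it. The modes of $(\ta,q)$
are then those of $(\alpha,p/b)$.

We regard $[0,1]$ as an arc of $\R/2\Z$. Put $m=\lceil\beta\rceil+1$, and let
$\chi(t)=(t(1-t))^m$ on $[0,1]$ and $\chi=0$ elsewhere. For two families
$(\alpha_k,p_k)_{k\le K}$ and $(\ta_j,q_j)_{j\le J}$, define
\[
T_kv=\chi\alpha_k\,v(p_k),\qquad Ts=\sum_kT_ks_k,\qquad
\tT_jv=\chi\ta_j\,v(q_j),\qquad \tT u=\sum_j\tT_ju_j .
\]
We normalize all phases to lie in $[0,1)$ at $t=0$, and extend them to $\R$ by
extending the logarithm of the derivative boundedly in $C^\beta$. On a circle of any
length, $P_X$ is the projection onto the exponentials $e(\xi t)$ with $\xi\in X$, and
$P_r=P_{[-r,r]}$.

A \emph{warping operator} with data $(a,p)$ maps a function $v$ on one circle to the
periodization of $a\cdot(v\circ p)$ on another. Here $a\in C^\beta(\R)$ is real with
compact support, and $\log p'\in C^\beta(\R)$. The $T_k$ and $\tT_j$ are examples.
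The adjoint is the warping operator with data $((a/p')\circ p^{-1},p^{-1})$. In the
next lemma, the constants are uniform as long as the norms of $a$ and $\log p'$ and
the length of $\supp a$ stay bounded.

\begin{lemma}
\label{lem:warp}
Let $0<\gamma<\beta$ and $r\ge1$.
\begin{enumerate}[(i)]
\item Let $A$ have data $(a,p)$. Let $X,Y\subset\R$, with at least one of them
bounded, and suppose that $|\xi-p'(t)\eta|\ge c>0$ for all $\xi\in X$, $\eta\in Y$
and $t\in\supp a$. Then $\|P_{rX}AP_{rY}\|\le Cr^{-\gamma}$.
\item As the modulations range over all $B$-bounded ones, the operators $P_rT$ form
a set that has an $r^{-\gamma}$-net with at most
$\exp(Cr^{(\gamma+1)/(\beta+1)})$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A_1$ has data $(a_1,p_1)$, and $a$ and $a_1$ are supported in a fixed interval,
then
\begin{equation}
\label{eq:perturb}
\|(A-A_1)P_r\|\le C\big(\|a-a_1\|_\infty+r\|p-p_1\|_\infty\big),
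\end{equation}
with suprema over that interval. Indeed,
$|v(p)-v(p_1)|\le\int_{|x|\le\|p-p_1\|_\infty}|v'(p+x)|\,dx$, and we apply the
inequalities of Minkowski and Bernstein.

(i) By taking adjoints we may assume that $Y$ is bounded. Mollify $a$ and $p$ at the
scale $\ell=r^{-(\gamma+1)/(\beta+1)}$, using a compactly supported kernel with
enough vanishing moments. By \eqref{eq:perturb}, this changes $AP_{rY}$ by
$O(\ell^\beta+r\ell^{\beta+1})=O(r^{-\gamma})$. Up to normalization, the mollified
operator has the matrix entries
\[
\int_\R a_\ell(t)\,e(\eta p_\ell(t)-\xi t)\,dt,\qquad \xi\in rX,\ \eta\in rY .
\]
For large $r$ we have $|\eta p_\ell'-\xi|\ge c'(r+|\xi|)$ on $\supp a_\ell$. The
$j$th derivatives of $a_\ell$ and $p_\ell'$ are $O(\ell^{-j})$. Integrating by parts
$n$ times bounds the entry by $C_n(\ell(r+|\xi|))^{-n}$. Since $\ell r$ is a positive
power of $r$, the sum of these bounds is $O(r^{-\gamma})$ for large $n$.

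(ii) A bounded subset of $C^\beta$ on a compact interval has a uniform $\eps$-net
with at most $\exp(C\eps^{-1/\beta})$ elements \cite{KT}. The data of $T_k^*$ are
bounded in $C^\beta\times C^{\beta+1}$ on a fixed interval. Approximate them to
within $cr^{-\gamma}$ and $cr^{-\gamma-1}$, respectively, and apply
\eqref{eq:perturb} to $T_k^*P_r$.
\end{proof}

The drift condition makes each mode the slowest one for a while, once the
frequencies are suitably weighted.

\begin{lemma}
\label{lem:windows}
Consider a $\Delta$-drifting family and a closed interval $I_1\subset I_0$. Put
$d=|I_1|/(3K)$. There are closed intervals $W_k\subset I_1$ of length $d$ and numbers
$x_k$ such that
\[
\log p_i'+x_i\ge\log p_k'+x_k+\Delta d\quad\text{on }W_k,\qquad i\ne k .
\]
\end{lemma}

\begin{proof}
Cut $I_1$ into $K$ equal parts at $z_1<\dots<z_{K-1}$, and let $W_k$ be the middle
third of the $k$th part. Choose the $x_i$ so that $\log(p_i'/p_{i+1}')+x_i-x_{i+1}$
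vanishes at $z_i$. On $W_k$ this function is at least $\Delta d$ if $i<k$, and at
most $-\Delta d$ if $i\ge k$. Now sum over consecutive indices.
\end{proof}

We next unwarp and fold the signal as in \cite{XYD}, but for the $k$th mode we use
only data from the window $W_k$. The interference then comes from lower weighted
frequencies of the other shapes.

\begin{lemma}
\label{lem:rec}
Let $(\ta_k,q_k)_{k\le K}$ be $B$-bounded, and let $0<\gamma<\beta$. Suppose that
closed intervals $W_k\subset(0,1)$, weights $w_k>0$ and a number $\lambda>1$ satisfy
$|q_k(W_k)|\ge3$ and
\begin{equation}
\label{eq:dominant}
w_iq_i'\ge\lambda^2w_kq_k'\quad\text{on }W_k,\qquad i\neq k .
\end{equation}
For $u\in L^2(\T)^K$ put $E(r)=\max_k\|P_{w_kr}u_k\|$. Then, for $r\ge1$,
\begin{equation}
\label{eq:rec}
E(r)\le C_0E(r/\lambda)+C\|P_{Cr}\tT u\|+Cr^{-\gamma}\|u\| .
\end{equation}
The constant $C_0\ge2$ depends only on $K$ and $B$. For fixed windows, weights and
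$\lambda$, the constant $C$ is uniform over such modulations.
\end{lemma}

\begin{proof}
Fix a smooth $\psi\ge0$ supported in $[0,2]$ with $\sum_{n\in\Z}\psi(\cdot+n)=1$. Let
$\psi_k$ be a translate of it that is supported in $q_k(W_k)$. Divide $\tT u$ by
$\chi\ta_k$, substitute $t=q_k^{-1}(y)$, multiply by $\psi_k(y)$ and periodize. This
gives
\begin{equation}
\label{eq:fold}
u_k=U_k\tT u-\sum_{i\ne k}V_{ki}u_i ,
\end{equation}
where $U_k$ and $V_{ki}$ are the warping operators with data
\[
\big(\psi_k\cdot(\chi\ta_k)^{-1}\circ q_k^{-1},\ q_k^{-1}\big)\quad\text{and}\quad
\big(\psi_k\cdot(\ta_i/\ta_k)\circ q_k^{-1},\ q_i\circ q_k^{-1}\big),
\]
and $(\chi\ta_k)^{-1}$ denotes the reciprocal. The norm of $V_{ki}$ is bounded in
terms of $B$. By \eqref{eq:dominant}, its phase has derivative at least
$\lambda^2w_k/w_i$ on $\supp\psi_k$. Lemma~\ref{lem:warp}(i) shows that
$P_{w_kr}V_{ki}(1-P_{w_ir/\lambda})$ has norm $O(r^{-\gamma})$. The same holds for
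$P_{w_kr}U_k(1-P_{Cr})$ if $C$ is large. Apply $P_{w_kr}$ to \eqref{eq:fold}.
\end{proof}

\section{Uniqueness and stability of the decomposition}
\label{sec:main}

\subsection{Description of the argument}

At high resolution, the modulations carry far less information than generic shapes
do. Competing modulations that fit one generic signal must therefore fit almost all
signals that have the true modulations. This lets us replace the given shapes by test
shapes of our choice. A first family of tests shows that, on some interval, the
competing frequencies are close to rational multiples of the true ones. The competitor thus
inherits the drift. A second test uses a single wave packet in one shape. The drift
forces the competitor to reproduce it with one mode, and this mode must then have the
right period map.

We begin with the first step. Comparing metric entropies in this way goes back to the
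work of Vitushkin and Kolmogorov on superpositions of functions; see \cite{KT}. Fix
$0<H<\beta$, and let $\zeta=(\zeta_1,\dots,\zeta_K)$ be given by
\begin{equation}
\label{eq:gauss}
\zeta_k(y)=\sum_{n\ge1}n^{-H-1/2}\big(X_{k,n}\cos2\pi ny+Y_{k,n}\sin2\pi ny\big),
\end{equation}
with independent standard Gaussian coefficients. Fix also
\[
H<H_1<\gamma<\beta,\qquad
0<\sigma<\min\Big(H_1-H,\ \frac{\beta-\gamma}{\beta+1}\Big),\qquad
\nu=\frac{\gamma-H_1}{2}.
\]
Let $\mathcal P_R$ be the space of $K$-tuples of trigonometric polynomials with mean
zero and degree at most $R$.

\begin{lemma}
\label{lem:transfer}
There is a Borel set $\G$ of real tuples in $L^2(\T)^K$ such that
\begin{equation}
\label{eq:prevalent}
\Pr(s^0+\zeta\in\G)=1\quad\text{for every real }s^0\in L^2(\T)^K,
\end{equation}
and such that the following holds for all $s\in\G$, all $B$, and all integers
$R\ge R_0(s,B)$. Let $T$ and $\tT$ come from $K$ and $J\le K$ modulations that are
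$B$-bounded. Suppose that
\begin{equation}
\label{eq:fit}
\|Ts-\tT u-\chi\tau\|\le R^{-\gamma}
\quad\text{for some real }u,\tau\text{ with }\|u\|\le B,\ \|\tau\|_{C^\beta}\le B .
\end{equation}
Then there are a complex subspace $\LL\subset\mathcal P_R$ of codimension at most
$R^{1-\sigma}$ and a linear map $S:\LL\to L^2(\T)^J$ such that
\begin{equation}
\label{eq:transfer}
\|Sv\|\le R^{H_1}\|v\|,\qquad \|P_R(Tv-\tT Sv)\|\le3R^{-2\nu}\|v\|
\qquad(v\in\LL).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat each $J$ and each integer $B$ separately, and to consider
$\|s\|\le B$. By Lemma~\ref{lem:warp}(ii) and \cite{KT}, the triples
$(P_RT,P_R\tT,P_R(\chi\tau))$ have a componentwise $R^{-\gamma}$-net with
$\exp(o(R^{1-\sigma}))$ elements. For a member $(A,\tilde A,\varphi)$ of this net,
define a closed set and a quadratic form by
\begin{align*}
\mathcal C&=\{s:\ \|As-\tilde Au-\varphi\|\le(2B+2)R^{-\gamma}
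\text{ for some }\|u\|\le B\},\\
Q(v)&=\min_u\big(\|u\|^2+R^{2\gamma}\|Av-\tilde Au\|^2\big).
\end{align*}
The minimizer $u=Sv$ is linear in $v$, and $Q(s-s')\le C$ for all
$s,s'\in\mathcal C$. Restrict $Q$ to the real elements of $\mathcal P_R$, and let $V$
be the span of the eigenvectors with eigenvalue larger than $R^{2H_1}$. Call the
triple \emph{restrictive} if $d=\dim V>R^{1-\sigma}$.

Consider a restrictive triple, and condition on the coefficients in \eqref{eq:gauss}
with $n>R$. Any two values of $s^0+\zeta$ then differ by an element of
$\mathcal P_R$. If both lie in $\mathcal C$, their projections onto $V$ are within
$CR^{-H_1}$ of each other. The projection of $\zeta$ onto $V$ is Gaussian with
covariance at least $\frac12R^{-2H-1}$ times the identity. A ball of radius $x$ in $V$
has volume at most $(Cx/\sqrt d)^d$. Hence, for large $R$,
\[
\Pr(s^0+\zeta\in\mathcal C)\le\big(CR^{H+1/2-H_1}d^{-1/2}\big)^d
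\le\big(CR^{H-H_1+\sigma/2}\big)^d\le\exp(-R^{1-\sigma}).
\]
Let $\G$ consist of those $s$ that, for each $J$ and $B$, belong to the set
$\mathcal C$ of a restrictive triple for only finitely many $R$. A union bound and the
Borel--Cantelli lemma give \eqref{eq:prevalent}.

Now let $s\in\G$ satisfy \eqref{eq:fit} with $R$ large. The member of the net that
approximates the given triple has $s\in\mathcal C$, so it is not restrictive. Let
$\LL$ be the complexification of the orthogonal complement of $V$. On $\LL$ we have
$\|Sv\|\le R^{H_1}\|v\|$ and $\|Av-\tilde ASv\|\le R^{H_1-\gamma}\|v\|$. Replacing $A$
and $\tilde A$ by $P_RT$ and $P_R\tT$ gives \eqref{eq:transfer}.
\end{proof}

Almost surely, $\zeta\in C^h(\T)^K$ for every $h<H$ \cite{Kahane}. Thus
\eqref{eq:prevalent} says that $\G$ contains almost every element of $C^h(\T)^K$ in
the sense of prevalence \cite{HSY}. Given $h<\beta$, we may choose any $H$ between
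them. If $H>1/2$, the same holds for the Wiener algebra, which is the class of shapes
in \cite{XYD}. Since $\zeta$ has mean zero, these statements also hold within the
mean-zero subspaces.

\subsection{Identification of the modulations}
\label{sub:mod}

Fix $s\in\G$ and a $\Delta$-drifting family $(\alpha_k,p_k)_{k\le K}$ of type $(M,N)$.
Take $B$ so large that this family is $B$-bounded. In this subsection, ``$N$ is large''
always means $N\ge N_0(K,M,\Delta)$.

A \emph{fitting sequence} assigns to each $R$ in an unbounded set of integers a family
of $J\le K$ modulations $(\ta_j,q_j)$ that are $B$-bounded, are of type $(M,N)$, and
satisfy \eqref{eq:fit}. We suppress their dependence on $R$. After passing to a
subsequence, $J$ is constant and $q_j\to\bar q_j$ in $C^1[0,1]$. The limits still
satisfy $\bar q_j'\ge N$, and $\log\bar q_j'$ is $M$-Lipschitz. Let $\LL$ and $S$ be
given by Lemma~\ref{lem:transfer}.

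We test at the frequency $\rho=\lfloor R^{1-\kappa}\rfloor$, where $\kappa>0$ satisfies
$5\kappa\le\sigma$ and $\kappa\gamma\le\nu$. It will be restricted further in
\eqref{eq:kappa}. When Lemma~\ref{lem:warp}(i) is applied at the scale $\rho$ to a
function of norm $O(R^{H_1})$, the error is
$O(\rho^{-\gamma}R^{H_1})=O(R^{-\nu})$. We use this repeatedly.

The proof of the next lemma restricts the signal to a random set of times. This set
sees a small part of each competing shape and a large part of one true shape. Katz and
Trevisan \cite{KaTr} use a similar sampling argument for locally decodable codes.

\begin{lemma}
\label{lem:coarse}
There are $c_1,C_1,M_1>0$, depending only on $K$, $M$ and $\Delta$, such that the
following holds if $N$ is large. Every convergent fitting sequence has $J=K$ and
$\bar q_j'\le M_1N$ for all $j$. After relabeling, there are constants $r_k$ and a
closed interval $I_1\subset I_0$ of length $c_1$ such that
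\begin{equation}
\label{eq:coarse}
|\log\bar q_k'-\log p_k'-r_k|\le C_1/N\quad\text{on }I_1,\qquad k=1,\dots,K.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eps_1=1/(60KM)$ and $M_1=e^M/\eps_1$. Choose an integer $L$ with
$(1-\eps_1^K)^L\le\eps_1$. Call $j$ \emph{slow} if $\min\bar q_j'\le N/\eps_1$. In that
case $\bar q_j'\le M_1N$. We first prove the following claim, in which congruences are
modulo $1$.

\smallskip
\emph{For every $k$ and every closed interval $I\subset(0,1)$ on which $p_k$ increases
by $L$, there are a slow $j$ and points $t\ne t'$ in $I$ with $p_k(t)\equiv p_k(t')$
and $\bar q_j(t)\equiv\bar q_j(t')$.}
\smallskip

Suppose not. The pairs $t\ne t'$ in $I$ with $p_k(t)\equiv p_k(t')$ form a compact set.
So we can cut $\T$ into finitely many open arcs, so short that $\bar q_j(t)$ and
$\bar q_j(t')$ never lie in the same arc for such a pair and a slow $j$. For each slow
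$j$, form a set $Z_j$ by keeping each arc with probability $\eps_1$, all choices being
independent. Put
\[
\Omega=\{t\in\operatorname{int}I:\ \bar q_j(t)\in Z_j\text{ for every slow }j\}.
\]
Almost every $y\in\T$ has $L$ preimages under $p_k$ in $I$. They lie in $\Omega$
independently, each with probability at least $\eps_1^K$. Taking expectations, we find
an outcome with
\[
|\T\setminus p_k(\Omega)|+\sum_{j\text{ slow}}|Z_j|\le(K+1)\eps_1 .
\]
Choose $\psi\in C_c^\infty(\Omega)$ equal to $1$ on a compact set whose image
$\Lambda\subset\T$ under $p_k$ has measure at least $1/2$.

The operator $P_\rho1_\Lambda P_\rho$ has eigenvalues in $[0,1]$ and trace at least
$(2\rho+1)/2$. Hence at least $(2\rho+1)/3$ of its eigenvalues are at least $1/4$.
Identify a function $v$ with the tuple that has $v$ in position $k$ and zeros elsewhere.
Intersecting the span of these eigenvectors with $\LL$ leaves, for large $R$, a space of
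dimension at least $\rho/2$. Its unit vectors satisfy $\|\psi T_kv\|\ge c$. Write
$\Pi=P_{2MN\rho}$. By Lemma~\ref{lem:warp}(i), both $(1-\Pi)\psi T_kP_\rho$ and
$\Pi\psi(1-P_R)$ have norm $O(\rho^{-\gamma})$. Together with \eqref{eq:transfer}, this
gives
\begin{equation}
\label{eq:rank}
\|\Pi\psi\tT Sv\|\ge c/2
\end{equation}
for all unit vectors of that space.

On the other hand, $\Pi\psi\tT$ is close to an operator of small rank. Let $j$ be slow.
For large $R$, the cutoff $\psi$ is a fixed finite sum of smooth pieces, each supported
in an interval that $q_j$ maps into a single arc $Z$ of $Z_j$. The corresponding part of
$\psi\tT_ju_j$ is a warping operator applied to $u_j|_Z$, which we view as a function on
a circle of length $|Z|$. Since $q_j'\ge N$, Lemma~\ref{lem:warp}(i) lets us discard its
frequencies above $4M\rho$. At most $8M|Z|\rho+1$ coefficients of $u_j|_Z$ remain. If $j$
is not slow, we can discard the frequencies of $u_j$ above $4M\eps_1\rho$. Thus
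$\Pi\psi\tT$ is within $O(\rho^{-\gamma})$ of an operator of rank at most
\[
8M(2K+1)\eps_1\rho+O(1)\le\tfrac25\rho+O(1)<\rho/2 .
\]
This operator annihilates $Sv$ for some unit vector $v$ of our space. Then
$\|\Pi\psi\tT Sv\|=O(R^{-\nu})$, which contradicts \eqref{eq:rank}. The claim follows.

Let $\mathcal Q$ be the finite set of numbers $\log(a/b)$ with integers $1\le a\le M_1L$
and $1\le b\le L$. The interval $I$ in the claim has length at most $L/N$. By Cauchy's
mean value theorem, $\log(\bar q_j'/p_k')$ takes a value in $\mathcal Q$ on $I$. Hence,
for each $t\in I_0$ and each $k$, there are a slow $j$ and an $r\in\mathcal Q$ with
\begin{equation}
\label{eq:serve}
|\log\bar q_j'(t)-\log p_k'(t)-r|\le C_1/N,\qquad C_1=2ML .
\end{equation}
For $k\ne l$, the function $\log(p_k'/p_l')$ is monotone on $I_0$, with slope at least
$\Delta$ in absolute value. It is within $c$ of $\mathcal Q-\mathcal Q$ only on at most
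$|\mathcal Q|^2$ intervals, each of length at most $2c/\Delta$. So for some
$c_1=c_1(K,M,\Delta)$ there is a closed interval $I_1\subset I_0$ of length $c_1$ on
which all these functions stay at distance at least $c_1$ from $\mathcal Q-\mathcal Q$.

If $N$ is large and $t\in I_1$, no $j$ can satisfy \eqref{eq:serve} for two different
$k$. As $J\le K$, it follows that $J=K$, that every $j$ is slow, and that
\eqref{eq:serve} defines a bijection $k\mapsto j$. The values $r$ are also unique for
large $N$. Each choice of the bijection and of these values holds on a closed subset of
$I_1$. These finitely many sets partition $I_1$, so one of them is all of $I_1$.
\end{proof}

Apply Lemma~\ref{lem:windows} to $I_1$, and put $w_k=e^{x_k-r_k}$ and
$\lambda=\exp(\Delta c_1/(12K))$. If $N$ is large, \eqref{eq:coarse} shows that
\eqref{eq:dominant} holds for the limits $\bar q_k$, even with $\lambda^3$ in place of
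$\lambda^2$. So Lemma~\ref{lem:rec} applies to the competitors for all large $R$. Put
$r_0=\log C_0/\log\lambda$. We now fix $\kappa>0$ such that
\begin{equation}
\label{eq:kappa}
5\kappa\le\sigma,\qquad \kappa\,(4r_0+5\gamma+m+1)\le\nu,
\end{equation}
and write $\delta=R^{-\kappa}$. The number $r_0$ depends only on $K$, $M$, $\Delta$ and
$B$, so $\kappa$ does not depend on the fitting sequence.

The next proof uses a version of the semiclassical wavefront set \cite{Zworski}. Its
counting step resembles the peeling decoder for erasure codes \cite{LMSS}.

\begin{lemma}
\label{lem:packet}
Let $N$ be large, and label a convergent fitting sequence as in Lemma~\ref{lem:coarse}.
Fix $k$, and let $y_R\to y_*$ in $\T$. Then there are $v_0,z\in L^2(\T)$, depending on
$R$, such that $\|v_0\|=1$, $v_0$ is supported within distance $\delta$ of $y_R$, and
\[
\|T_kv_0-\tT_kz\|=O(R^{-\nu}).
\]
\end{lemma}

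\begin{proof}
\emph{Step 1: the test shape.} Place $\lfloor R^{1-4\kappa}\rfloor$ disjoint translates
of a fixed smooth bump, scaled to width $R^{-1+3\kappa}$, within distance $\delta$ of
$y_R$. For $\varphi$ in their span, put
\[
v_0(y)=e(\rho y)\varphi(y),\qquad v(y)=e(\rho y)\,(P_{R^{1-2\kappa}}\varphi)(y).
\]
Since $\|\varphi^{(n)}\|\le C_nR^{(1-3\kappa)n}\|\varphi\|$, we have
$\|v-v_0\|\le C_nR^{-\kappa n}\|\varphi\|$ for every $n$. Place $v$ in position $k$ as
before. The requirements $v\in\LL$ and $P_{R^{1-5\kappa}}Sv=0$ amount to
$O(R^{1-5\kappa})$ linear conditions on $\varphi$. They can therefore be met with
$\|\varphi\|=1$. From now on, write $u=Sv$.

The spectrum of $v$ lies in $[\rho/2,2\rho]$. By Lemma~\ref{lem:warp}(i) and
\eqref{eq:transfer}, $\|P_{N\rho/4}\tT u\|=O(\rho^{-\gamma}+R^{-2\nu})$. Also $E(r)=0$ for
$r\le cR^{1-5\kappa}$, if $c>0$ is small. Between this scale and $c\rho$, the last two
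terms of \eqref{eq:rec} are $O(R^{-2\nu+5\kappa\gamma})$. Iterating \eqref{eq:rec} over
this range costs a factor $O(R^{4\kappa r_0})$. Hence, by \eqref{eq:kappa},
\begin{equation}
\label{eq:low}
E(c\rho)=O(R^{-\nu}).
\end{equation}

\emph{Step 2: localization.} Consider a sequence of functions $F=F_R$ on a circle, with
$\|F\|=O(R^{H_1})$. Call it \emph{negligible at $(x,\xi)$} if
\[
\|P_{\rho X}(\psi F)\|=O(R^{-\nu})
\]
for some fixed neighborhood $X$ of $\xi$ and some fixed smooth $\psi$ that equals $1$
near $x$. Such points form an open set.

Suppose that $F$ is negligible at $(x,\xi)$. Let $(a,p)$ be bounded warping data that
depend on $R$, with $p\to\bar p$ in $C^1$ near $t$ and $\bar p(t)=x$. If $\psi_1$ is a
smooth function supported close enough to $t$, then
$\psi_1a\,F(p)=\psi_1a\cdot(\psi F)(p)$ for large $R$. Split $\psi F$ into
$P_{\rho X}(\psi F)$ and the rest, and apply Lemma~\ref{lem:warp}(i) to the rest. We get
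\[
\|P_{\rho X_1}(\psi_1a\,F(p))\|=O(R^{-\nu})
\]
for every such $\psi_1$ and every small neighborhood $X_1$ of $\bar p'(t)\xi$. This has
three consequences.
\begin{enumerate}[(a)]
\item A sum of sequences that are negligible at a point is negligible there.
\item For $t\in(0,1)$, the sequence $\tT_iu_i$ is negligible at $(t,\eta\bar q_i'(t))$ if
and only if $u_i$ is negligible at $(\bar q_i(t),\eta)$. One direction uses the local
inverse of $q_i$. The same holds for $T_kv$ and $v$.
\item If $u_i$ is negligible on $\T\times Y$ with $Y$ compact, then
$\|P_{\rho Y}u_i\|=O(R^{-\nu})$. This follows from a partition of unity and a finite
cover of $Y$.
\end{enumerate}

An \emph{atom} of \emph{index} $i$ is a triple $(i,y,\eta)$ with $y\in\T$ and $\eta\in\R$.
It is \emph{active} if $u_i$ is not negligible at $(y,\eta)$. Its \emph{level} is
$|\eta|/w_i$, and its \emph{footprint} is the finite set
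\[
\{(t,\eta\,\bar q_i'(t)):\ t\in I_1,\ \bar q_i(t)\equiv y\}
\]
in the time-frequency plane. Each point of $I_1\times\R$ lies in the footprint of exactly
one atom of each index. By \eqref{eq:low}, the levels of the active atoms are bounded
away from zero.

The test shape $v$ is negligible away from $(y_*,1)$. So over $I_1$, the sequence $T_kv$
is negligible outside
\[
\Gamma=\{(t,p_k'(t)):\ t\in I_1,\ p_k(t)\equiv y_*\},\qquad|\Gamma|\le2MN .
\]
The sequence $T_kv-\tT u$ is negligible everywhere, by \eqref{eq:transfer} and because
$R/\rho\to\infty$. We now record three facts.
\begin{enumerate}[(F1)]
\item Each point in the footprint of an active atom lies in $\Gamma$ or in the footprint
of an active atom of another index. This follows from (a) and (b).
\item The footprint of an atom of index $i$ and positive level has at least $c_2N$ points
over $W_i$, where $c_2=c_1/(6K)$. At each of them, the atoms of the other indices have
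strictly lower level. Indeed, the atom of index $l$ through $(t,\xi)$ has level
$|\xi|/(w_l\bar q_l'(t))$, and \eqref{eq:dominant} applies.
\item There is $C_2=C_2(K,M,\Delta)$ such that the footprint of an atom of index $i\ne k$
and positive level has at most $C_2$ points in $\Gamma$, and at most $C_2$ points in the
footprint of any atom of index $k$. Indeed, the ratio $\bar q_i'/p_k'$ in the first case,
and $\bar q_i'/\bar q_k'$ in the second, has the same value at all common points. By
\eqref{eq:coarse} and the drift, their times lie in an interval of length
$4C_1/(\Delta N)$. They are also at least $1/(M_1N)$ apart.
\end{enumerate}

\emph{Step 3: only the index $k$ is active.} Suppose that there is an active atom of index
different from $k$. The active atoms form a closed set, so we may choose such an atom
$\mathfrak a$ of least level. Let $i$ be its index, and let $\mathcal A$ be the set of
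active atoms of strictly lower level. All atoms in $\mathcal A$ have index $k$.

By (F1) and (F2), the footprint of each atom in $\mathcal A$ has at least $c_2N$ points
over $W_k$, and all of them lie in $\Gamma$. These footprints are disjoint, so
$|\mathcal A|\le2M/c_2$. Again by (F1) and (F2), the footprint of $\mathfrak a$ has at
least $c_2N$ points over $W_i$, each of which lies in $\Gamma$ or in the footprint of an
atom in $\mathcal A$. Now (F3) gives
\[
c_2N\le C_2\,(1+2M/c_2).
\]
This is false if $N$ is large.

\emph{Step 4: removing the cutoffs.} By Step 3 and (F1), the footprint of every active atom
lies in $\Gamma$. Such an atom has $|\eta|\le M$, because $p_k'/\bar q_k'\le M$. Put
$z=P_{2M\rho}u_k$ and $\Pi=P_{4MM_1N\rho}$. Lemma~\ref{lem:warp}(i) and (c) give, up to
errors $O(R^{-\nu})$ in $L^2$,
\[
T_kv_0\approx\Pi T_kv\approx\Pi\tT u\approx\Pi\tT P_{8MM_1\rho}u
\approx\Pi\tT_kz\approx\tT_kz ,
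\]
where the second relation is \eqref{eq:transfer}.
\end{proof}

\begin{theorem}[Identification of the modulations]
\label{thm:mod}
Let $0<H<\beta$, and let $\G$ be the set in Lemma~\ref{lem:transfer}. There is
$N_0=N_0(K,M,\Delta)$ with the following property. Let $N\ge N_0$, let $s\in\G$, let
$(\alpha_k,p_k)_{k\le K}$ be a $\Delta$-drifting family of type $(M,N)$, and put
$f=\sum_k\alpha_ks_k(p_k)$. For every $B$ there are $\theta,\eps_0>0$ such that the
following holds.

Let $(\ta_j,q_j)_{j\le J}$ be $B$-bounded modulations of type $(M,N)$, with $J\le K$. Let
$u$ and $\tau$ be real with $\|u\|\le B$ and $\|\tau\|_{C^\beta}\le B$, and suppose that
\[
\Big\|f-\tau-\sum_{j=1}^J\ta_ju_j(q_j)\Big\|\le\eps,\qquad0\le\eps\le\eps_0 .
\]
Then $J=K$. After relabeling, each $(\ta_k,q_k)$ is a $b_k$-fold repetition of
$(\alpha_k,p_k)$ with error $\eps^\theta$, for some integer $1\le b_k\le M$.
\end{theorem}

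\begin{proof}
Put $\beta_1=\min(\beta,1)$ and $\theta_1=\kappa\beta_1/5$. We show that, for all large
$R$, the condition \eqref{eq:fit} implies the conclusion with error $R^{-\theta_1}$. The
theorem then follows with $\theta=\theta_1/(2\gamma)$. For $\eps>0$ take
$R=\lfloor\eps^{-1/\gamma}\rfloor$. For $\eps=0$ let $R\to\infty$, and note that there are
only finitely many labelings and values of $b_k$.

If the assertion is false, there is a convergent fitting sequence that violates it for
every $R$. Lemma~\ref{lem:coarse} gives $J=K$ and a labeling. Along a subsequence, the
conclusion fails for one fixed $k$. Write $p=p_k$, and let $g$, $D$ and $\omega$ be as in
Definition~\ref{def:rep} for the two modulations with this index. On $D$ define
\[
\Phi=p\circ g-p,\qquad
\Psi=\frac{\omega^2}{p'}-\frac{(\omega\circ g)^2}{(p\circ g)'},\qquad
\mu=\dist(\Phi,\Z)+|\Psi| .
\]
We have $|D|\ge1/2$. Uniformly in $R$, the map $g$ is bi-Lipschitz, $\Phi'$ is Lipschitz,
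and $\mu$ is H\"older continuous with exponent $\beta_1$.

Let $t_R$ maximize $\mu$ among the points of $D$ at distance at least $\sqrt\delta$ from
its endpoints. Pass to a subsequence along which $y_R=p(t_R)$ converges, and apply
Lemma~\ref{lem:packet}. Let $I_R=[t_R-C_3\delta,t_R+C_3\delta]$, with a large constant
$C_3$. For large $R$ we have $\chi\ge\delta^m$ on $I_R\cup g(I_R)$. On this set,
therefore, $\omega\,v_0(p)-z(q_k)$ has norm $O(R^{-\nu}\delta^{-m})=O(\delta)$. The
function $z(q_k)$ is invariant under $g$. Hence
\begin{equation}
\label{eq:compare}
\big\|\omega\,v_0(p)-(\omega\circ g)\,v_0(p\circ g)\big\|_{L^2(I_R)}=O(\delta).
\end{equation}

On $I_R$, the first function in \eqref{eq:compare} is supported where
$|p-p(t_R)|\le\delta$. Its squared norm is $(\omega^2/p')(t_R)+O(\delta^{\beta_1})$, which
is bounded away from zero. So the second function cannot vanish on that support. It
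follows that $\dist(\Phi(t_R),\Z)\le C\delta$, with $C$ independent of $C_3$. If $C_3$ is
large enough, $p\circ g$ thus maps $I_R$ injectively onto an arc that contains
$\supp v_0$. The squared norm of the second function is then
$((\omega\circ g)^2/(p\circ g)')(t_R)+O(\delta^{\beta_1})$. Comparing the two norms gives
$\mu(t_R)=O(\delta^{\beta_1})$. By the choice of $t_R$ and H\"older continuity,
$\sup_D\mu=O(\delta^{\beta_1/2})$.

Since $\Phi$ is continuous, there is an integer $b$ with
$\|\Phi-b\|_\infty=O(\delta^{\beta_1/2})$. The bounds $1/(2M_1)\le\Phi\le M$ give
$1\le b\le M$. Since $\Phi'$ is Lipschitz, interpolation gives
$\|\Phi'\|_\infty=O(\delta^{\beta_1/4})$. Finally $(p\circ g)'=p'+\Phi'$, so the bound on
$\Psi$ yields $(\omega\circ g)/\omega=1+O(\delta^{\beta_1/4})$. Thus $(\ta_k,q_k)$ is a
$b$-fold repetition with error $O(R^{-\kappa\beta_1/4})$. For large $R$ this contradicts
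the choice of $k$.
\end{proof}

\subsection{Identification of the modes}

It remains to solve the linear problem in which the modulations are known. In this
subsection we fix $\alpha_k,\phi_k\in C^\infty[0,1]$, with $\alpha_k>0$ and $\phi_k'>0$,
such that
\begin{equation}
\label{eq:chirp}
\text{the numbers }\phi_k''(t_0)/\phi_k'(t_0),\ k=1,\dots,K,
\text{ are distinct for some }t_0\in(0,1).
\end{equation}
Let $\mathcal N=\{c\in\R^K:\sum_kc_k\alpha_k=0\text{ on }[0,1]\}$. These are the constant
shapes that produce no signal. We write $W^x$ for the $L^2$-based Sobolev space of order
$x$ on $\T$.

\begin{theorem}[Known modulations]
\label{thm:linear}
Assume \eqref{eq:chirp}. For every $M$ there are $N_*$, $n$ and $C$ such that, whenever
$N\ge N_*$ and $N\le N_k\phi_k'\le MN$ for all $k$, every real $d\in L^2(\T)^K$ satisfies
\[
\|d-c\|_{W^{-n}}\le C\sqrt N\,\Big\|\sum_{k=1}^K\alpha_kd_k(N_k\phi_k)\Big\| .
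\]
Here $c$ is the orthogonal projection of the vector of means of $d$ onto $\mathcal N$.
\end{theorem}

\begin{proof}
In this proof all constants are independent of $N$ and of the $N_k$. Write $f_d$ for the
sum on the right. By \eqref{eq:chirp} and Lemma~\ref{lem:windows}, the phases
$q_k=N_k\phi_k$ satisfy \eqref{eq:dominant} with fixed windows, a fixed $\lambda$, and
weights that are fixed multiples of $N/N_k$. These weights are bounded above and below.

Apply the identity \eqref{eq:fold} to $d$, with the amplitudes $\alpha_k$. Its first term
has norm at most $C\sqrt N\|f_d\|$. Up to translations, the data of $V_{ki}$ are bounded
in $C^\infty$ on the support of $\psi_k$, uniformly in $N$. So the $V_{ki}$ are uniformly
bounded. For $r\ge1$, $|\xi|\le w_kr$ and $|\eta|>w_ir/\lambda$, integration by parts shows
that the $(\xi,\eta)$ matrix entry of $V_{ki}$ is $O(|\eta|^{-l})$ for every $l$. With
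$E(r)=\max_k\|P_{w_kr}d_k\|$, we obtain
\[
E(r)\le C_0'E(r/\lambda)+C\sqrt N\|f_d\|+C_l\|d\|_{W^{-l}},\qquad r\ge1,
\]
where $C_0'\ge2$ does not depend on $l$. Also $E(1)\le C_l\|d\|_{W^{-l}}$. Fix an integer
$n\ge1+\log C_0'/\log\lambda$ and take $l=n+1$. Iteration bounds $E(r)$ by
$Cr^{n-1}(\sqrt N\|f_d\|+\|d\|_{W^{-n-1}})$. Summing over dyadic frequency ranges gives
\begin{equation}
\label{eq:apriori}
\|d\|_{W^{-n}}\le C\big(\sqrt N\|f_d\|+\|d\|_{W^{-n-1}}\big).
\end{equation}

Suppose that the theorem fails for this $n$. Then there is a sequence of examples with
$N\to\infty$, $c=0$, $\|d\|_{W^{-n}}=1$ and $\sqrt N\|f_d\|\to0$. Along a subsequence,
$N_k/N\to n_k>0$ and $d\to d^*$ in $W^{-n-1}$. By \eqref{eq:apriori}, $d^*\ne0$.

The ratios $\phi_k'/\phi_l'$ are strictly monotone near $t_0$. So there is a time
$t_1\in(0,1)$ at which the numbers $\xi_k=n_k\phi_k'(t_1)$ have pairwise irrational ratios.
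Along a further subsequence, $N_k\phi_k(t_1)\to y_k$ in $\T$. Modulo integers, the
functions $x\mapsto N_k\phi_k(t_1+x/N)$ then converge to $y_k+\xi_kx$, locally in
$C^\infty$. The function $f_d(t_1+x/N)$ tends to zero in $L^2(dx)$. Hence
\[
\sum_k\alpha_k(t_1)\,d_k^*(y_k+\xi_kx)=0
\]
as a distribution on $\R$. The terms are periodic, and no two share a nonzero frequency.
So each $d_k^*$ is constant.

Finally, for $\varphi\in C_c^\infty(0,1)$ and integers $j\ne0$, the integral
$\int\varphi\alpha_k\,e(jN_k\phi_k)$ is $O((N|j|)^{-l})$ for every $l$. Therefore
$f_d\to\sum_kd_k^*\alpha_k$ as distributions on $(0,1)$, and $d^*\in\mathcal N$. But $d^*$
is orthogonal to $\mathcal N$, because $c=0$. So $d^*=0$, a contradiction.
\end{proof}

\begin{theorem}[Uniqueness and stability of the decomposition]
\label{thm:main}
Let $0<h<H<\beta$, and let $\G$ be the set in Lemma~\ref{lem:transfer}, which contains
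almost every element of $C^h(\T)^K$. Assume \eqref{eq:chirp}, and let
$M\ge\max_k\|\phi_k''/\phi_k'\|_\infty$. There is $N_{**}$, depending only on $M$ and on
the $\alpha_k$ and $\phi_k$, with the following property. Let $N\ge N_{**}$,
$N\le N_k\phi_k'\le MN$ and $s\in\G$, and let $f=\sum_kf_k$ be given by \eqref{eq:model}.
Let $\tilde f=\sum_{j\le J}\tilde f_j$, where $J\le K$ and each
$\tilde f_j=\ta_ju_j(q_j)$ is a mode of a modulation of type $(M,N)$.
\begin{enumerate}[(i)]
\item If $\tilde f=f$, then $J=K$. After relabeling, each $(\ta_k,q_k)$ is a repetition of
$(\alpha_k,p_k)$ with error zero, and $\tilde f_k=f_k+c_k\alpha_k$ for some
$c\in\mathcal N$.
\item Suppose also that $s\in C^h(\T)^K$. For every $B$ there are $C,\theta,\eps_0>0$,
independent of $\tilde f$, such that the following holds. If the $(\ta_j,q_j)$ are
$B$-bounded, $\|u_j\|_{C^h}\le B$ and $\|\tilde f-f\|\le\eps_0$, then $J=K$ and, after
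relabeling,
\[
\min_{c\in\mathcal N}\ \sum_{k=1}^K\|\tilde f_k-f_k-c_k\alpha_k\|
\le C\|\tilde f-f\|^\theta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
After reordering, the true modulations are $\Delta$-drifting, with $\Delta$ independent of
the $N_k$. If $1\le b_k\le M$, the phases $p_k/b_k$ have derivatives between $N/M$ and
$MN$. Choose $N_{**}$ so that Theorem~\ref{thm:mod} applies, and so that
Theorem~\ref{thm:linear} applies with $(M^2,N/M)$ in place of $(M,N)$.

(i) Any given competitor satisfies the bounds of Theorem~\ref{thm:mod} for some $B$. That
theorem, with $\eps=0$, gives $J=K$ and the statement about repetitions. So
$\tilde f_k=\alpha_kz_k(p_k/b_k)$ with $z_k\in L^2(\T)$. Put $d_k(y)=z_k(y)-s_k(b_ky)$.
Then $\sum_k\alpha_kd_k(p_k/b_k)=0$, and Theorem~\ref{thm:linear} gives $d\in\mathcal N$.

(ii) Put $\eps=\|\tilde f-f\|$ and $h_1=\min(h,1/2)$. Theorem~\ref{thm:mod} gives $J=K$ and
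$b_k$-fold repetitions with an error $\eps'$ that is a fixed positive power of $\eps$.
Write $\tilde f_k=\alpha_kF_k(p_k/b_k)$, where $F_k$ is defined on the range of $p_k/b_k$
in $\R$. The function $F_k$ is bounded in $C^{h_1}$. As $u_k(q_k)$ is invariant under the
period map, Definition~\ref{def:rep} gives
\[
|F_k(y+1)-F_k(y)|\le C(\eps')^{h_1}
\]
whenever both points lie in this range. So $F_k$ is uniformly within $C(\eps')^{h_1}$ of
the periodic extension $z_k$ of its first period. The function $z_k$ is H\"older continuous
apart from one jump, and is bounded in $W^{h_1/2}$. Define $d_k$ as in (i). Then $d$ is
bounded in $W^{h_1/2}$, and
\[
\Big\|\sum_k\alpha_kd_k(p_k/b_k)\Big\|\le\eps+C(\eps')^{h_1}.
\]
Theorem~\ref{thm:linear} bounds $\|d-c\|_{W^{-n}}$ by a constant times the right side.
Interpolation between $W^{-n}$ and $W^{h_1/2}$ bounds $\|d-c\|$ by a constant times a
positive power of $\eps$. This proves (ii).
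\end{proof}

Part (ii) also applies to samples on a uniform grid. Suppose that a competitor obeys its
bounds and agrees with $f$ to within $\eps$ at the points $l/L$, $0\le l\le L$. Then
$\|\tilde f-f\|\le\eps+CL^{-\min(h,1)}$. Its modes therefore converge, modulo $\mathcal N$,
at a polynomial rate as $L\to\infty$ and $\eps\to0$, while the number of cycles stays
fixed.

\section{Examples}
\label{sec:examples}

The following examples show what the hypotheses of Theorem~\ref{thm:main} do. In the first
two subsections, the amplitudes and phases are smooth and satisfy the strict inequalities
$p_k'>N$ and $|p_k''/p_k'|<M$.

\subsection{Shapes that are as smooth as the modulations}

Suppose that $s_1$ is $C^\beta$ and has no zeros on some open arc. Let $\psi\neq0$ be a
smooth bump supported in a short interval that $p_1$ maps into this arc. For small $a\ne0$,
put $q=p_1+a\psi$. Define $\ta=\alpha_1s_1(p_1)/s_1(q)$ on $\supp\psi$, and $\ta=\alpha_1$
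elsewhere. Then $(\ta,q)$ is a modulation of type $(M,N)$, and $\ta s_1(q)=f_1$. Its period
map satisfies
\[
p_1\circ g-p_1=1+a(\psi-\psi\circ g),
\]
which is not constant. So $(\ta,q)$ is not a repetition of $(\alpha_1,p_1)$ with error
zero, and the cycle lengths are not determined even for $K=1$.

For $K\ge2$ the modes themselves are not determined. Let $\psi\in C_c^\infty(0,1)$ satisfy
$\psi f_1f_2\not\equiv0$. Given functions $F_1,F_2$ that are $C^\beta$ near $\supp\psi$,
and a small $a$, change only the first two amplitudes:
\begin{equation}
\label{eq:swap}
\ta_1=\alpha_1(1+a\psi F_2),\qquad\ta_2=\alpha_2(1-a\psi F_1).
\end{equation}
Then $\tilde f-f=a\psi(F_2f_1-F_1f_2)$. If $s_1,s_2\in C^\beta$, we may take $F_k=f_k$.
This gives $\tilde f=f$, while $\tilde f_1-f_1=a\psi f_1f_2$ is not a multiple of
$\alpha_1$. Thus the condition $h<\beta$ cannot be relaxed, however large $N$ is. Both
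constructions are local, so they also apply to piecewise smooth shapes.

\subsection{The stability exponent}

Let $K\ge2$, $s\in C^h(\T)^K$ with $h<\beta$, and $\psi f_1f_2\not\equiv0$. Let $F_k$ be a
mollification of $f_k$ at the scale $1/r$. Near $\supp\psi$ we can arrange that
$\|F_k-f_k\|_\infty=O(r^{-h})$ and $\|F_k\|_{C^\beta}=O(r^{\beta-h})$. Take $a=r^{h-\beta}$
in \eqref{eq:swap}. The new modulations are $B$-bounded for a fixed $B$, and
$\|\tilde f-f\|=O(r^{-\beta})$. The distance from $\tilde f_1-f_1$ to the multiples of
$\alpha_1$ is at least $cr^{h-\beta}$. For such $B$, the exponent in
Theorem~\ref{thm:main}(ii) must satisfy
\[
\theta\le1-h/\beta .
\]
So the stability is not Lipschitz, and the exponent must degenerate as $h$ approaches
$\beta$.

\subsection{Crossing and locked frequencies}

The four-mode test signal in \cite{XYD} has the phases
\[
\phi_k(t)=t+0.05(k-1)+0.01\sin\big(2\pi(t+0.05(k-1))\big),\qquad k=1,\dots,4,
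\]
with equal $N_k$ and unit amplitudes. Every two of its instantaneous frequencies cross.
The phases are analytic and no two derivatives are proportional, so \eqref{eq:chirp} holds.
Once the common frequency is large enough, generic shapes give modes that are unique up to
additive constants, even if the phases are unknown. We do not claim that the value
$N_k=200$ used in \cite{XYD} exceeds our threshold.

Some condition like \eqref{eq:chirp} is needed. If $\alpha_1=\alpha_2=1$ and $p_k=N_kt$
with integers $N_1$ and $N_2$, then any function of period $1/(N_1N_2)$ can be moved from
one mode to the other, whatever the shapes are. The restriction $J\le K$ is needed too,
because a shape can always be split into two summands.

\section{Conclusion}
\label{sec:conclusion}

We have shown that a finite record determines its generalized modes exactly and stably,
apart from constant shapes that cancel, with no parametric model for the amplitudes or
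phases. This holds for generic shapes that are rougher than the admissible modulations,
provided that the frequencies are high, comparable, slowly varying, and drift relative to
each other somewhere. The comparison of regularities is sharp.

The proofs do not provide an efficient algorithm. The threshold in Theorem~\ref{thm:mod} is
large, and the one in Theorem~\ref{thm:linear} comes from compactness. It remains to find
the least number of cycles that suffices, to determine the best stability exponent, and to
decide whether constant but incommensurable frequencies can replace the drift.

\end{document}
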